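\documentclass[12pt,a4paper]{article}
\usepackage{amssymb,amsmath,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corol}{Corollary}

\newcommand{\OR}{\mathsf{OR}}
\newcommand{\XOR}{\mathsf{XOR}}
\newcommand{\SUM}{\mathsf{SUM}}
\newcommand{\LL}{\mathsf{L}}
\newcommand{\sig}{\mathrm{sig}}
\newcommand{\eps}{\varepsilon}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\newenvironment{pnote}{\par\smallskip \small \noindent $\blacktriangleright$}{\hfill$\blacktriangleleft$\par\smallskip}

\begin{document}
\title{Coverings for Kronecker powers of arbitrary matrices:
a universal exponent below $3/2$}
\author{Claude}
\date{Autonomous unpublished manuscript}

\maketitle

\begin{abstract}
We prove that an $N\times N$ Kronecker product of arbitrary square
matrices of orders at most $r$ over a commutative ring has a depth-2
linear circuit with $O(r^{17}N^{1.4999})$ wires. Thus, for the powers of
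any fixed matrix, the exponent $3/2$ of Yates' algorithm can be lowered
by an absolute constant. In the general bound of J.~Alman, Y.~Guan and
A.~Padaki~\cite{agp}, the saving tends to zero as $r$ grows.
Cancellations are necessary for our result: for almost all boolean
$r\times r$ matrices, the powers have depth-2 additive complexity at
least $N^{3/2-\log_r5}$.
\end{abstract}

\section{Introduction}

We use the language of coverings, as in~\cite{js,ser}. All matrices are
over a commutative ring $K$ with unity.

A {\it rectangle} is a matrix $R=uv^T$, where $u$ and $v$ are column
vectors. It {\it meets} the rows where $u$ is nonzero and the columns
where $v$ is nonzero. If there are $a$ such rows and $b$ such columns,
then $R$ has {\it complexity} $a+b$ and {\it area} $ab$. A {\it covering}
of a matrix $M$ is a representation
\[ M=R_1+\ldots+R_s \]
as a sum of rectangles. Its complexity is the total complexity of the
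summands, and $\LL_2(M)$ is the least complexity of a covering of $M$.
Equivalently, a covering is a factorization $M=UV$, or a depth-2 linear
circuit. The complexity counts the nonzero entries of $U$ and $V$, that
is, the wires.

For a boolean matrix regarded over $GF(2)$, we write $\XOR_2$ in place
of $\LL_2$. Two cancellation-free measures, $\SUM_2$ and $\OR_2$, arise
when boolean rectangles are combined by integer addition or by
disjunction. Clearly, $\OR_2(M)\le\SUM_2(M)$.

It will be convenient to control each row and each column separately. We
say that a covering has {\it loads} $(a,b)$ if every row is met by at
most $a$ rectangles, and every column by at most $b$
rectangles\footnote{These are bounds on the degrees of the outputs and
of the inputs of the circuit, see~\cite{al}.}. For an $N\times N$ matrix,
such a covering has complexity at most $N(a+b)$. Loads add up under
addition of matrices, multiply under the Kronecker product $\otimes$,
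are interchanged by transposition, and are inherited by submatrices.

Any matrix of order $m$ is covered by its columns with loads $(m,1)$,
and by its rows with loads $(1,m)$. Let $A$ be a fixed $r\times r$
matrix, and $N=r^n$. If we cover half of the factors of $A^{\otimes n}$
in the first way, and the rest in the second way, we
get\footnote{The symbol $\preceq$ means inequality up to a constant
factor. The constant may depend on the parameters that are declared
fixed, and is otherwise absolute.}
\begin{equation}\label{yates}
  \LL_2(A^{\otimes n})\preceq N^{3/2}.
\end{equation}
This is the depth-2 form of Yates' algorithm~\cite{yates}.

For particular base matrices, much better bounds are known. For the
Kneser--Sierpinski (disjointness) matrices, the exponent went from
$1.272$~\cite{js} to $1.258$~\cite{agp}, $1.251$~\cite{ser},
$1.2495$~\cite{al}, and now stands at $1.1989$~\cite{ye1}. For the
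Walsh--Hadamard matrices, Alman~\cite{alm} was the first to
improve~(\ref{yates}), and the current exponent is $1.3779$~\cite{ye2}.

For an arbitrary fixed $r\times r$ matrix over a field, Alman, Guan and
Padaki \cite[Theorem~6.2]{agp} proved that
\begin{equation}\label{agpb}
  \LL_2(A^{\otimes n})\preceq N^{3/2-a_r},\qquad
  a_r=\Omega\left(\frac1{r^2\log r}\right).
\end{equation}
This leaves open the possibility that $3/2$ is the right exponent for
the class of all Kronecker powers, approached by larger and larger base
matrices. Recently Ye~\cite[Theorem~14.5]{ye2} showed that in depth $d$
the worst-case exponent is $1+\Theta(1/d^2)$, uniformly in $r$. That
improves on Yates' algorithm at large depths, but does not decide the
case $d=2$. There, the lower bound for a generic base matrix is
$N^{(1+\sqrt2)/2}$, see~\cite{ye2}.

We show that the exponent stays away from $3/2$. For any square matrices
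$A_1,\ldots,A_n$ of orders at most $r$, whose Kronecker product has order
$N$,
\begin{equation}\label{mainb}
  \LL_2(A_1\otimes\ldots\otimes A_n)\preceq r^{17}N^{1.4999}
\end{equation}
(Theorem~\ref{main}). The saving is small, and for small $r$ special
constructions may do better. The point is that it does not depend on
the matrices or on their orders. It comes from an identity for a product
of just three unstructured matrices (Theorem~\ref{three}).

Neither of the two standard restricted models admits such a bound. With
bounded complex coefficients, the Walsh--Hadamard matrices need
$\Omega(N^{3/2})$ wires~\cite{pud}. Without cancellations, the saving in
the exponent is $O(1/\log r)$ for almost all boolean base matrices.
Hence, for almost all boolean matrices of large order, the
$\XOR$-coverings of the powers are polynomially cheaper than the $\SUM$-
and $\OR$-coverings (Corollary~\ref{gap}). Sergeev~\cite{ser} raised the
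question of substantially cheaper $\XOR$-coverings for the
Kneser--Sierpinski matrices; we do not settle that particular case.

The method draws on several known ideas. Merging many products into one
and then subtracting the cross terms is Pan's aggregation~\cite{pan}.
Our rule for merging is a variant of the Alon--Moitra--Sudakov partition
of a nearly complete graph into large induced matchings~\cite{ams},
which goes back to Behrend's construction~\cite{beh}. Splitting a matrix
into a low-rank part and a sparse part underlies~\cite{alm,agp}, and a
related splitting gives a polynomial saving for thin products of
unstructured matrices~\cite{av}. The final balancing of loads
follows~\cite{js,agp,ser}. The new step is a second aggregation, arranged
so that the rectangles being merged share many rows.

\section{The synthesis method}

Consider a covering $M=UV$, and divide its rectangles into classes. Let
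$P$ be the boolean matrix whose rows are the rectangles, whose columns
are the classes, and whose ones indicate membership. Then $PP^T=I+Q$,
where the ones of $Q$ mark the ordered pairs of distinct members of one
class. Therefore,
\begin{equation}\label{aggr}
   UV=(UP)(P^TV)-UQV.
\end{equation}
We call this transformation {\it aggregation}. The first term has one
rectangle for each class. The second term is the {\it error}, and the
classes should be chosen to make it sparse.

\begin{pnote}
Let $A$ and $B$ have order $r$. The covering
$A\otimes B=(A\otimes I)(I\otimes B)$ has a rectangle for each pair
$(y,t)$, where $y$ is a column of $A$, and $t$ is a row of $B$. It lies
in the rows $(*,t)$ and the columns $(y,*)$. Put $(y,t)$ and $(t,y)$ into
one class. The number of rectangles is almost halved, and the error is
confined to the blocks $(*,t)\times(t,*)$, which make up a fraction $1/r$
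of the matrix. However, the loads of the first term do not fall, because
the merged rectangles have no common rows or columns. For this reason we
will aggregate twice.
\end{pnote}

We start with the rule for forming classes. Let $k\ge1$ be an integer,
and $d=k/34$. Take a linear code $\mathcal E\subset GF(2)^k$ which is
maximal by inclusion among those with all nonzero words of weight greater
than $d$. Each of its cosets contains a word of weight at most $d$,
since otherwise we could add this coset to the code. So the number of
cosets is at most
\begin{equation}\label{index}
  \sum_{i\le d}\binom ki\le
  \exp\left(k\left(\frac1{34}\ln34+\frac{33}{34}\ln\frac{34}{33}\right)\right)
  \le e^{0.1327k}.
\end{equation}
The same number is the index in $2\mathbb Z^k$ of the lattice
\[ \Lambda=\{\,2v \mid v\in\mathbb Z^k,\ v\bmod2\in\mathcal E\,\}. \]

For $u,v\in\mathbb Z^k$, let $\eps=1$ if $\ip uv\ge0$, and $\eps=-1$
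otherwise. Define the {\it signature} of the pair $(u,v)$ as
\[ \sig(u,v)=\left(u+\eps v,\ \ip uv,\ \|v\|^2,\ v+\Lambda\right). \]
Its second component determines the sign $\eps$.

\begin{lemma}\label{cross}
Suppose that distinct pairs $(u,v)$ and $(u',v')$ have the same
signature, and that $u-u'$ or $v-v'$ belongs to $\{0,\pm2\}^k$. Then
$|\ip u{v'}|>2d$.
\end{lemma}

\begin{proof}
Put $s=u+\eps v=u'+\eps v'$ and $c=\ip uv=\ip{u'}{v'}$. We have
$\eps\ip s{v'}=|c|+\|v'\|^2$. Since $u=s-\eps v$ and $\|v\|=\|v'\|$,
\begin{equation}\label{sphere}
  \eps\ip u{v'}=|c|+\|v'\|^2-\ip v{v'}=|c|+\frac12\|v-v'\|^2.
\end{equation}
Next, $u-u'=-\eps(v-v')$, so both differences are nonzero vectors from
$\{0,\pm2\}^k$. As $v-v'\in\Lambda$, the support of $v-v'$ is the support
of a nonzero word of $\mathcal E$. Hence $\|v-v'\|^2>4d$.
\end{proof}

Inner products as large as this are rare. Set
\[ p=2e^{-3k/4624},\qquad \delta=0.00064,\qquad \eta=e^{-\delta k}. \]
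Since $3/4624>0.000648>\delta$, we have $kp\preceq\eta$.

\begin{lemma}\label{tail}
For any $v\in[-2,2]^k$, at most $p3^k$ vectors $\xi\in\{0,\pm1\}^k$
satisfy $|\ip\xi v|>2d$.
\end{lemma}

\begin{proof}
Comparing Taylor coefficients gives $(1+2\cosh x)/3\le e^{x^2/3}$. So for
a uniformly random $\xi$, the mean of $e^{\theta\ip\xi v}$ is at most
$e^{4\theta^2k/3}$. By Markov's inequality with $\theta=3d/(4k)$, the
event $\ip\xi v>2d$ has probability at most $e^{-3d^2/(4k)}=p/2$. The
opposite tail is symmetric.
\end{proof}

For three factors of orders $2^k$, $3^k$, $3^k$, coverings by rows and
columns give loads with product $18^k$. The next theorem makes this
product exponentially smaller, at the price of splitting the matrix into
three summands.

\begin{theorem}\label{three}
Let $A$, $B$, $C$ be arbitrary square matrices of orders at most $2^k$,
$3^k$, $3^k$, respectively. Then $A\otimes B\otimes C=M_1+M_2+M_3$, where
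the summands have coverings whose loads, up to an absolute constant
factor, are
\begin{equation}\label{loads}
  (3^k,\ \eta\,6^k),\qquad (2^k,\ \eta\,9^k),\qquad (\eta^2\,6^k,\ 3^k).
\end{equation}
\end{theorem}

\begin{proof}
The summands $M_1$ and $M_2$ will come from the errors of two successive
aggregations, and $M_3$ will be what remains. Let
\[ Y=\{\pm1\}^k,\qquad Z=\{0,\pm2\}^k, \]
and let $T$ consist of the vectors of $Z$ with at least $k/3$ zero
coordinates. In any vector of $Z$, some symbol occurs at least $k/3$
times. By symmetry among the three symbols, $|T|\ge3^{k-1}$.

Cut $B$ into three horizontal strips of at most $|T|$ rows each. It is
enough to treat one strip, since putting the strips together at most
triples the loads. So, after padding with zeros, we may assume that the
columns of $A$ are labeled by $Y$, the rows of $B$ by $T$, and the columns
of $C$ by $Z$. The letters $i$, $j$, $l$ will denote a row of $A$, a
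column of $B$, and a row of $C$. Thus $i$ takes at most $2^k$ values, and
$l$ takes at most $3^k$ values.

\medskip
{\bf I.} The rectangles of the covering
$A\otimes B=(A\otimes I)(I\otimes B)$ are labeled by the pairs
$(y,t)\in Y\times T$. Divide them into classes by the value of
$\sig(t,y)$, and let $\Gamma$ be the set of classes. Since always
$\|y\|^2=k$, a class $g\in\Gamma$ is determined by three parameters,
\[ s_g=t+\eps y\in\{\pm1,\pm3\}^k,\qquad c_g=\ip ty,\qquad
   \lambda_g=y+\Lambda. \]
By~(\ref{aggr}), $A\otimes B=UV-S$, where
\begin{equation}\label{UV}
  U[(i,t),g]=\sum_{y:\,(y,t)\in g}A[i,y],\qquad
  V[g,(y,j)]=\sum_{t:\,(y,t)\in g}B[t,j],
\end{equation}
and
\[ S[(i,t),(y',j)]=\sum A[i,y]\,B[t',j]. \]
The last sum is over all $y,t'$ such that $(y,t)$ and $(y',t')$ are
distinct members of one class.

We have $y-y'\in\{0,\pm2\}^k$. So by Lemma~\ref{cross}, this sum is empty
unless $|\ip t{y'}|>2d$. For a given $y'$, Lemma~\ref{tail} with $\xi=t/2$
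and $v=2y'$ leaves at most $p3^k$ values of $t$. Hence each column of $S$
has at most $p6^k$ nonzero entries.

Cover $S$ by rows, and $C$ by columns. This gives a covering of the
matrix $M_1=-S\otimes C$ with loads $(3^k,\,p6^k)$, as required.

\medskip
{\bf II.} It remains to deal with the matrix
\[ (UV)\otimes C=(U\otimes C)(V\otimes I). \]
The rectangles of this covering are labeled by the pairs
$(g,z)\in\Gamma\times Z$.

For $s\in\{\pm1,\pm3\}^k$, write $s=\check s+\hat s$. Here $\check s$
keeps the coordinates equal to $\pm1$, and $\hat s$ keeps those equal to
$\pm3$; the remaining coordinates are replaced by zeros. Put $(g,z)$ and
$(g',z')$ into one class when
\begin{equation}\label{second}
  c_g=c_{g'},\qquad \lambda_g=\lambda_{g'},\qquad \hat s_g=\hat s_{g'},
  \qquad \sig(\check s_g,z)=\sig(\check s_{g'},z').
\end{equation}
Suppose that two such pairs are distinct. Then $(\check s_g,z)$ and
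$(\check s_{g'},z')$ are distinct too, because $g$ is determined by
$s_g$, $c_g$, $\lambda_g$. The vectors $\check s_g$ and $\check s_{g'}$
have the same support, so their difference lies in $\{0,\pm2\}^k$. By
Lemma~\ref{cross},
\begin{equation}\label{bad}
  |\ip{\check s_g}{z'}|>2d.
\end{equation}

Let $P$ and $Q$ be the matrices of the partition~(\ref{second}).
Identity~(\ref{aggr}) gives $(UV)\otimes C=M_2+M_3$, where
\begin{align*}
  M_2&=-(U\otimes I)\,W, & W&=(I\otimes C)\,Q\,(V\otimes I),\\
  M_3&=U'V', & U'&=(U\otimes C)P,\qquad V'=P^T(V\otimes I).
\end{align*}

Let us estimate the loads for $M_2$. By~(\ref{UV}), a row of $U$ has at
most $2^k$ nonzero entries, one for each $y$. The same is then true of
$U\otimes I$.

Now fix a column $(y',j,z')$ of $W$, and suppose that its entry in a row
$(g,l)$ is nonzero. Then there exist $z$, $g'$, $t'$ such that
$(y',t')\in g'$, while $(g,z)$ and $(g',z')$ are distinct pairs
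satisfying~(\ref{second}). In particular, $\lambda_g=y'+\Lambda$ is
known. The integer $c_g=c_{g'}$ takes at most $4k+1$ values. Fix one of
them, and thereby the sign $\eps$. We claim that
\begin{equation}\label{same}
  s_g\in\eps y'+Z.
\end{equation}
Indeed, where $s_g$ equals $\pm1$, it differs from $\eps y'$ by $0$ or
$\pm2$. Where $s_g$ equals $\pm3$, it coincides with
$s_{g'}=t'+\eps y'$.

Each coordinate of a vector $s\in\eps y'+Z$ ranges over $\{-1,1,3\}$ or
over $\{-3,-1,1\}$. So $s\mapsto\check s$ is a bijection from $\eps y'+Z$
onto $\{0,\pm1\}^k$. By~(\ref{bad}) and Lemma~\ref{tail} with $v=z'$,
there are at most $p3^k$ possibilities for $s_g$. Taking the choices of
$c_g$ and $l$ into account, we find at most $(4k+1)\,p9^k\preceq\eta9^k$
nonzero entries in the column. This proves the bound for $M_2$.

\begin{pnote}
The condition $\hat s_g=\hat s_{g'}$ is there to ensure~(\ref{same}). A
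coordinate $\pm3$ of $s_g$ reveals the corresponding coordinate of $y$,
and a coordinate $\pm1$ does not. We merge only along coordinates of the
second kind, so the error does not spread to many additional columns.
\end{pnote}

\medskip
{\bf III.} Finally, consider $M_3=U'V'$. Each triple
$(t,y,z)\in T\times Y\times Z$ defines a class $h(t,y,z)$ of the
partition~(\ref{second}), namely the class of $(g,z)$, where $g$ contains
$(y,t)$.

By~(\ref{UV}), a column $(y,j,z)$ of $V'$ can be nonzero only at the
classes $h(t,y,z)$ with $t\in T$. There are at most $3^k$ of these.

Likewise, a row $(i,t,l)$ of $U'$ can be nonzero only at the classes
$h(t,y,z)$ with $y\in Y$, $z\in Z$. We fix $t$ and count them. Write
$s=t+\eps y$, and let $\eps'$ be the sign in the signature of
$(\check s,z)$. The class $h(t,y,z)$ is determined by the following data.

(a) The integers $\ip ty$, $\ip{\check s}z$ and $\|z\|^2$. There are
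$O(k^3)$ possibilities for them, and they determine $\eps$ and $\eps'$.

(b) The coset $y+\Lambda$. As $Y$ lies in one coset of $2\mathbb Z^k$,
there are at most $e^{0.1327k}$ possibilities by~(\ref{index}).

(c) The vectors $\hat s$ and $\check s+\eps'z$. In any one coordinate,
this pair takes at most 6 values, since it is a function of the
corresponding coordinates of $y$ and $z$. In a coordinate where $t$ is
zero, it takes at most 4 values: there $\hat s$ is zero, and
$\check s+\eps'z$ is one of $\pm1,\pm3$. Since $t\in T$, the number of
possibilities is at most
\[ 6^k\,(2/3)^{k/3}\le6^ke^{-0.1351k}. \]

(d) The coset $z+\Lambda$. It is determined by (a)--(c), because
\[ \eps'z=\hat s+(\check s+\eps'z)-t-\eps y. \]

Altogether, a row of $U'$ has $O(k^3\,6^ke^{-0.0024k})$ nonzero entries.
Since $2\delta<0.0024$, this is $O(\eta^26^k)$.
\end{proof}

The three pairs in~(\ref{loads}) are unbalanced in different ways. In a
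long product, the other factors can compensate for that.

\begin{theorem}\label{main}
Let $M=A_1\otimes\ldots\otimes A_n$ be an $N\times N$ matrix, where the
$A_i$ are arbitrary square matrices of orders at most $r$ over a
commutative ring. Then $M$ has a covering with both loads
$O(r^{17}N^{\beta})$, where $\beta=0.499899$, and the implied constant is
absolute. In particular,
\[ \LL_2(M)\preceq r^{17}N^{1+\beta}. \]
\end{theorem}

\begin{proof}
Put $k=\lfloor\frac1{12}\log_{18}N\rfloor$. We may assume that $k\ge1$,
since otherwise $N$ is bounded.

Going from left to right, form 33 groups of consecutive factors, with
target orders $2^k,3^k,3^k$ repeated 11 times. Each group is made as long
as possible without its order exceeding the target; an empty group
stands for the $1\times1$ identity matrix. The factors do not run out,
as $18^{11k}<N$. Hence the order of each group is greater than its
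target divided by $r$.

Let $E_1,\ldots,E_{11}$ be the products of the successive triples of
groups. For $0\le m\le11$, write
$M=E_1\otimes\ldots\otimes E_m\otimes D_m$. The order $N_m$ of $D_m$
satisfies
\begin{equation}\label{tailorder}
  N/18^{mk}\le N_m\le r^{33}N/18^{mk}.
\end{equation}
Theorem~\ref{three} provides a {\it direct} decomposition of each $E_m$.
Applying the theorem to $E_m^T$ and transposing the result, we also get
a {\it mirror} decomposition, in which the two loads in each
pair~(\ref{loads}) are interchanged.

We maintain a representation of $M$ as a sum of terms $X\otimes D_m$.
Each term carries an integer {\it score} and a pair $(a,b)$ such that $X$
has a covering with loads $O(a)$ and $O(b)$.
\smallskip

\noindent\fbox{\parbox{0.97\linewidth}{
\hspace{3.5mm}$(i)$ Begin with the single term $D_0=M$, with score $0$ and
pair $(1,1)$.

\hspace{3.5mm}$(ii)$ While some term $X\otimes D_m$ has score less than
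11, replace it by three terms $(X\otimes M_\nu)\otimes D_{m+1}$,
$\nu=1,2,3$, as follows:

\hspace{3.5mm}--- take the direct decomposition $E_{m+1}=M_1+M_2+M_3$ if
$a\ge b$, and the mirror one otherwise;

\hspace{3.5mm}--- multiply $(a,b)$ componentwise by the $\nu$-th pair
in~(\ref{loads}), reversed in the mirror case;

\hspace{3.5mm}--- increase the score by 1 if $\nu\le2$, and by 2 if
$\nu=3$.
}}
\smallskip

A term goes through at most 11 replacements. So the procedure is well
defined, and it ends with at most $3^{11}$ terms. It suffices to bound
the loads for each of them.

Consider a final term $X\otimes D_m$, obtained by $i$ steps with
$\nu\le2$ and $j$ steps with $\nu=3$. Here $m=i+j$ and
$11\le i+2j\le12$. Moreover, $i=11$ if $j=0$. By~(\ref{loads}),
\begin{equation}\label{prod}
  ab=18^{mk}\eta^{i+2j}\le18^{mk}\eta^{11}.
\end{equation}

Let us follow the imbalance $\rho=\max(a/b,\,b/a)$. By symmetry, suppose
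that $a\ge b$ before a step. A step with $\nu\le2$ divides $a/b$ by a
number between 1 and $4.5^k$, so afterwards the imbalance is at most
$\max(\rho,\,4.5^k)$. A step with $\nu=3$ multiplies $a/b$ by a number
between 1 and $2^k$. Hence, at the end, $\rho\le4.5^k2^{jk}$, and
\[ \rho\cdot18^{mk}\le\left(4.5\cdot18^{i+2j}\cdot9^{-j}\right)^k
   \le18^{12k}\le N. \]
In view of~(\ref{tailorder}), this gives $\rho\le N_m$.

Now cut the sequence of factors of $D_m$ into two parts,
$D_m=D'\otimes D''$, of orders $N'$ and $N''$. Cover $D'$ by columns, and
$D''$ by rows. The whole term gets loads $O(aN')$ and $O(bN'')$. As the
cut moves from left to right, the ratio $aN'/(bN'')$ grows from a value
at most 1 to a value at least 1. One move multiplies it by at most $r^2$.
So for some cut the ratio lies between $1/r$ and $r$. For this cut,
(\ref{tailorder}) and~(\ref{prod}) yield
\[ \max(aN',\,bN'')\le\sqrt{r\,ab\,N_m}\le r^{17}\sqrt N\,\eta^{11/2}
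   \preceq r^{17}N^{\frac12-\frac{11\delta}{24\ln18}}. \]
It remains to note that $\frac{11\delta}{24\ln18}>0.000101$.
\end{proof}

Some power of $r$ must appear in the bound, as the case of a single
generic factor shows. We have not tried to minimize it.

\section{Coverings of boolean and permutation-invariant matrices}

First we compare coverings with and without cancellations. The lower
bound below is the usual area argument, see~\cite{js}. ``Almost all''
refers to a fraction tending to 1 as $r\to\infty$.

\begin{corol}\label{gap}
For almost all boolean $r\times r$ matrices $A$, and also for almost all
symmetric ones, the following holds for every $n$ and $N=r^n$:
\[ \XOR_2(A^{\otimes n})\preceq r^{17}N^{1.4999},\qquad
   \SUM_2(A^{\otimes n})\ge\OR_2(A^{\otimes n})\ge N^{3/2-\log_r5}. \]
\end{corol}

\begin{proof}
The first bound is Theorem~\ref{main} over $GF(2)$, and it holds for
every $A$.

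In a random matrix, symmetric or not, a given $a\times b$ submatrix
consists of ones with probability at most $2^{-ab/2}$. There are at most
$4^r$ submatrices. So almost all matrices $A$ have no all-ones submatrix
of area greater than $5r$. Also, almost all of them have at least
$0.45r^2$ ones.

Take such a matrix $A$. The projection of an all-ones submatrix of
$A^{\otimes n}$ onto any factor is an all-ones submatrix of $A$. Thus an
$a\times b$ rectangle of an $\OR$-covering satisfies $ab\le(5r)^n$, whence
$a+b\ge ab/(5r)^{n/2}$. The areas sum to at least $(0.45r^2)^n$. Since
$0.45/\sqrt5>1/5$, the complexity is at least $(r^{3/2}/5)^n$.
\end{proof}

Because Theorem~\ref{main} holds over polynomial rings, it extends beyond
Kronecker products. Call a matrix $M$, with rows and columns labeled by
$[r]^n$, {\it permutation-invariant} if $M[x,y]$ does not change when the
same permutation is applied to the coordinates of $x$ and of $y$.
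Examples are the matrices $M[x,y]=f\left(\sum_i g(x_i,y_i)\right)$, with
arbitrary functions $f$ and $g$.

\begin{corol}
For any fixed $r\ge2$, every permutation-invariant matrix $M$ of order
$N=r^n$ satisfies $\LL_2(M)\preceq N^{1.4999}$.
\end{corol}

\begin{proof}
Let $A$ be the $r\times r$ matrix of independent variables. The entries
of $A^{\otimes n}$ are the monomials of degree $n$. Two entries coincide
exactly when their positions differ by a permutation of coordinates. So
there is a $K$-linear map $\varphi$ from polynomials to $K$ that sends
$A^{\otimes n}[x,y]$ to $M[x,y]$ and vanishes on monomials of all other
degrees.

Take the covering $A^{\otimes n}=UV$ from Theorem~\ref{main}. Expand
$U=\sum_\mu\mu\,U_\mu$, where $\mu$ runs over monomials, and the $U_\mu$
are matrices over $K$. Applying $\varphi$ entrywise, we obtain
\[ M=\sum_{\deg\mu\le n}U_\mu\cdot\varphi(\mu V). \]
Each summand is a covering with loads $O(N^\beta)$. There are at most
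$(n+1)^{r^2}$ summands, and $\beta<0.4999$.
\end{proof}

Bounds on loads also translate into algorithms, by the reduction of
Alman and Li~\cite{al}. For counting orthogonal pairs modulo $m$, their
Theorem~1.4 has the factor $m^{(1/2-a_m)n}$ in the running time, with
$a_m$ as in~(\ref{agpb}). We get a saving independent of the modulus.

\begin{corol}
Let $m\ge2$ be fixed. Given two lists of $L\ge2$ vectors from
$\mathbb Z_m^n$, the pairs with zero inner product modulo $m$ can be
counted deterministically in time $O(m^{0.4999n}L\log^{O(1)}L)$.
\end{corol}

\begin{proof}
Work in the ring $\mathbb Z[\zeta]/(\zeta^m-1)$, and let
$A[x,y]=\zeta^{xy}$ for $x,y\in\mathbb Z_m$. We need the coefficient of
$\zeta^0$ in the sum of $A^{\otimes n}[x,y]$ over all $x$ from the first
list and $y$ from the second.

Choose $\beta<\beta'<0.4999$. By Theorem~\ref{main}, for some constant
$n_0$ there is a covering $A^{\otimes n_0}=UV$ with both loads at most
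$m^{\beta'n_0}$. Append zero coordinates so that $n=qn_0$. For each $x$ in
the first list, enumerate the nonzero entries of row $x$ of
$U^{\otimes q}$, and add up these sparse rows by sorting. Do the same
with the columns of $V^{\otimes q}$ for the second list. The product of
the two resulting vectors is the required sum. We have processed
$O(m^{\beta'n}L)$ entries of $O(n+\log L)$ bits each, and factors
polynomial in $n$ are absorbed since $\beta'<0.4999$.
\end{proof}

Together with the lower bound quoted in the introduction,
Theorem~\ref{main} places the worst-case depth-2 exponent of Kronecker
powers between $1.2071$ and $1.4999$. We do not know whether large base
matrices are in fact any harder than $2\times2$ ones.

\begin{thebibliography}{99}

\bibitem{alm}
J.~Alman. {\it Kronecker products, low-depth circuits, and matrix
rigidity.} Proc. STOC 2021. arXiv:2102.11992.

\bibitem{agp}
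J.~Alman, Y.~Guan, A.~Padaki. {\it Smaller low-depth circuits for
Kronecker powers.} Proc. SODA 2023. arXiv:2211.05217.

\bibitem{al}
J.~Alman, B.~Li. {\it Kronecker powers, orthogonal vectors, and the
asymptotic spectrum.} Proc. FOCS 2025. arXiv:2509.14489.

\bibitem{av}
J.~Alman, V.~Vassilevska Williams. {\it Truly subquadratic 3SUM and truly
subcubic APSP via triangles in sparse lopsided graphs.} 2026.
arXiv:2610.06783.

\bibitem{ams}
N.~Alon, A.~Moitra, B.~Sudakov. {\it Nearly complete graphs decomposable
into large induced matchings and their applications.} J.~Eur. Math. Soc.
2013. 15(5), 1575--1596.

\bibitem{beh}
F.~A.~Behrend. {\it On sets of integers which contain no three terms in
arithmetical progression.} Proc. Nat. Acad. Sci. USA. 1946. 32, 331--332.

\bibitem{js}
S.~Jukna, I.~Sergeev. {\it Complexity of linear boolean operators.}
Foundations and Trends in Theoretical Computer Science. 2013. 9(1),
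1--123.

\bibitem{pan}
V.~Ya.~Pan. {\it New fast algorithms for matrix operations.} SIAM
J.~Comput. 1980. 9(2), 321--342.

\bibitem{pud}
P.~Pudl\'ak. {\it A note on the use of determinant for proving lower
bounds on the size of linear circuits.} Inform. Process. Lett. 2000. 74,
197--201.

\bibitem{ser}
I.~S.~Sergeev. {\it Notes on the complexity of coverings for Kronecker
powers of symmetric matrices.} arXiv preprint, December 2022.

\bibitem{yates}
F.~Yates. {\it The design and analysis of factorial experiments.}
Imperial Bureau of Soil Science, 1937.

\bibitem{ye1}
L.~Ye. {\it New perspectives on depth-2 linear circuits.} 2026.
arXiv:2612.05835.

\bibitem{ye2}
L.~Ye. {\it Depth--size tradeoffs for the Walsh--Hadamard transform.}
2026. arXiv:2612.27217.

\end{thebibliography}

\end{document}
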